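# COMPRESS NOW, CHOOSE THE MODEL LATER: THREE LOGARITHMS FOR UNIVERSAL ROBUST TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust test between two laws needs an uncertainty class around each, and the data may have to be compressed before either class is chosen. We show that one fixed schedule of $K$-output encoders serves all convex classes that are closed under processing which fixes the nominal law. These include Huber, total-variation, subtractive and $f$-divergence neighborhoods, with unrelated types and radii under the two hypotheses. If the nominal laws have finite Rényi divergences of some order above one, a problem that needs $n$ raw observations needs $O(n(1+\log^3 n/K))$ encoded ones. Huber and total-variation classes require no condition on the laws. The order is optimal for every such pair whose log-likelihood ratio has a bounded density, even with feedback. Constant overhead therefore takes $\Theta(\log^3 n)$ outputs. If every observation must use the same channel, it takes $\Theta(n^{1/4})$. Finally, $\Theta(\gamma^{-1/2})$ outputs are necessary and sufficient, in the worst case, to keep all asymmetric Huber problems with margin $\gamma$ feasible. This answers an open question on reusable quantizers.

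## 1 INTRODUCTION

Suppose observations from $P$ or $Q$ are compressed and stored. Later, an analyst decides which departures from these laws the test must tolerate. One analyst may allow outliers under $P$ alone. Another may put a Hellinger ball around $P$ and allow deletions under $Q$. We would like one compressed record to serve each of them almost as well as the raw data.

Anonymous (2027) achieves this when the only unknown is a Huber bound shared by both hypotheses. One channel, with a number of outputs logarithmic in the clean difficulty, then has constant sample overhead. The same paper shows that the guarantee depends on the bound being shared. With separate bounds, a channel may need one output for each value of the likelihood ratio just to keep testing possible. This leaves open whether reusable compression extends beyond that one-parameter family.

The difficulty is that a second bound moves the decision threshold. Near overlap, a problem with a common bound turns on whether the likelihood ratio exceeds one. With two bounds, it can turn on whether the ratio exceeds any given number, and a fixed quantizer blurs most of these comparisons. Other uncertainty classes also change the shape of the best score. Nor can we round one model to a nearby one, because small changes of radius can change sample complexity polynomially (Vallinayagam et al., 2026).

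We show that reuse is possible across all these models once the encoder may vary with the observation index. Our encoder converts an observation to a likelihood-ratio p-value, written in floating point. It sends part of the exponent and a hash of a prefix of the mantissa. The decoder can then recover any threshold event, with noise that scales with the event's worst-case probability. A duality argument shows that threshold events carry a constant fraction of the robust information in every model we consider.

The resulting overhead is $1+\log^3 n/K$. One logarithm counts the possible exponents of the threshold, and two pay for its unknown mantissa. All three are necessary, already for two Gaussians with separate Huber bounds. For such a pair, the schedule serves every model at the same order of cost as two Huber bounds alone.

Table 1: Outputs needed for constant overhead on all problems with raw sample complexity at most $N$. The last three rows hold for every smooth pair (Section 2).

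| Unknown to the encoder | Protocol | Outputs | Source |
|---|---|---|---|
| A common Huber bound | identical channel | $O(\log N)$ | Anonymous (2027) |
| Two Huber bounds, or the whole model | identical channel | $\Theta(N^{1/4})$ | Theorem 5 |
| Two Huber bounds, or the whole model | schedule | $\Theta(\log^3N)$ | Theorems 1, 3 |
| The whole model | interactive | $\Theta(\log^3N)$ | Theorems 1, 3 |

## 2 Problem formulation and related work

Let $P,Q$ be known laws on a measurable space, and put $m=(P+Q)/2$. We write $Uf=\int f\,dU$ and call a measurable $f$ with values in $[0,1]$ a *test function*.

A nonempty convex class $\mathcal U$ of laws is **$P$-stable** if $MU\in\mathcal U$ whenever $U\in\mathcal U$ and $M$ is a Markov kernel with $MP=P$. This is the data-processing inequality, stated as a property of a neighborhood. Every $f$-divergence or Rényi ball around $P$ is stable. So are Huber classes, bands $aP\le U\le bP$, and intersections of stable classes.

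A **model** $\mathcal M=(\mathcal U,\mathcal W)$ consists of a $P$-stable class and a $Q$-stable class. Observations are iid from one unknown member of either class. Let $n(\mathcal M)$ be the least number of raw observations for which some test has both worst-case errors at most $1/4$. We measure information by triangular discrimination:

$$\mathsf D(U,W)=\int\frac{(dU-dW)^2}{dU+dW},\qquad \mathcal I=\inf_{U\in\mathcal U,\,W\in\mathcal W}\mathsf D(U,W).$$

The usual two-point argument (Appendix A) gives

$$\mathcal I\ge\frac1{4n(\mathcal M)}.\tag{1}$$

Observation $i$ passes through a channel $T_i$ with at most $K$ outputs, which may use private randomness. A **schedule** is a fixed sequence $T_1,T_2,\dots$. A **noninteractive protocol** draws a schedule using randomness shared with the decoder. An **interactive protocol** may also choose $T_i$ from the earlier outputs. The channels never depend on the model, but the decoder does. A protocol *solves* $\mathcal M$ with $\nu$ observations if some decoder meets the error target from the first $\nu$ outputs.

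**Tail conditions.** A *distortion* is a continuous, concave, nondecreasing function $g:[0,1]\to[0,1]$ with $g(1)=1$. We allow $g(0)>0$. Concavity gives

$$g(a)\ge a,\qquad g(a')\le (a'/a)\,g(a)\quad(0<a\le a'\le1).\tag{2}$$

The class $\mathcal C_g(P)=\{U:Uf\le g(Pf)\text{ for all test functions }f\}$ is $P$-stable. Huber contamination corresponds to $g(a)=\varepsilon+(1-\varepsilon)a$, and total variation to $g(a)=\min\{1,a+\varepsilon\}$.

Fix $\Gamma\ge1$ and $0<\theta\le1$. The $P$ side of a model is tame if at least one of the following holds:

- **(T1)** $Qf\le\Gamma(Pf)^\theta$ for every test function $f$.
- **(T2)** $\mathcal U=\mathcal C_g(P)$, where $g(a)\le g(0)+\Gamma a^\theta$ for all $a$.

Tameness of the $Q$ side is defined symmetrically, and a model is **tame** if both sides are. With $\Gamma=\theta=1$, condition (T2) covers all Huber and total-variation classes around every pair.

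A pair is **regular** if (T1) holds in both directions for some $\Gamma,\theta$. Every model around it is then tame. By Hölder's inequality, it suffices that a Rényi divergence of order above one is finite in both directions. A regular pair is **smooth** if $\log(dQ/dP)$ has a bounded density under $P$. Examples include two distinct Gaussians with a common nonsingular covariance, in any dimension, and two distinct exponential laws.

**Quantization for a supplied model.** Logarithmically many outputs preserve clean information (Bhatt et al., 2019). Pensia et al. (2023) obtain overhead $O(1+\log n/K)$ for clean testing and for a supplied total-variation radius. For two simple hypotheses, interaction improves on an identical channel by at most a constant factor (Kazemi et al., 2025). Gül (2017) and Saha & Ramdas (2026) also quantize after the uncertainty classes are given. The closest work is Anonymous (2027), which poses the reuse problem for a common Huber bound. It also shows, on one geometric family, that cycling through one-bit encoders can greatly improve on an identical channel. We take the idea of a schedule from there.

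**Least-favorable structure.** Classes $\mathcal C_g(P)$ are the special capacities of robust testing (Huber, 1965; Huber & Strassen, 1973; Rieder, 1977; Bednarski, 1981). Their minimax tests are known to be based on the nominal likelihood ratio. Reducing a stable class to distortions parallels the representation of law-invariant risk measures by Kusuoka (2001). Lemma 2 puts these ideas in a quantitative form that survives rounding and hashing.

**Sketches and information constraints.** Dyadic decomposition with random hashing is a standard way to answer prefix queries (Charikar et al., 2002; Cormode et al., 2019). Lau & Scarlett (2026) use random signs with tail-local variance for one-bit mean estimation. Our lower bound uses the trace method of Barnes et al. (2019) and Acharya et al. (2020). Its Hilbert kernel is the classical witness for the logarithmic norm of triangular truncation (Kwapień & Pełczyński, 1970). A related norm governs locally private threshold queries (Edmonds et al., 2020). The additional task here is to match each model's own sample complexity, with no slack in its radii.

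## 3 One schedule for every model

**Theorem 1 (Universal schedule).** *For every $P,Q,\Gamma,\theta$ and $K\ge2$, there is a $K$-output schedule that solves every tame model with $n=n(\mathcal M)<\infty$ using at most*

$$Cn\left(1+\frac{\log(2\Gamma n)\,\log^2(2n)}{\theta K}\right)\tag{3}$$

*observations. The constant $C$ is universal, and the schedule does not depend on $n$.*

For a regular pair, one bit per observation thus serves every model with overhead $O(\log^3n)$. With $3\log_2\log N+O(1)$ bits, all models with $n\le N$ have constant overhead.

**Encoder construction.** Let $r\in[0,\infty]$ be the likelihood ratio of $Q$ to $P$. With a private uniform variable $V$ on $[0,1]$, define the randomized p-value

$$\xi=P\{r>r(X)\}+V\,P\{r=r(X)\}.$$

It is uniform under $P$. By the Neyman–Pearson lemma,

$$R(a):=Q(\xi\le a)=\max\{Qf:Pf\le a\},$$

where $f$ ranges over test functions. This *power curve* is a distortion.

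Fix an integer $N\ge1$. Put $t_0=1/(32\sqrt N)$ and $L=\lceil\log_2(2/t_0)\rceil$. Let $S$ be the least integer such that $a_*=2^{1-S}$ satisfies $\Gamma a_*^\theta\le1/(128N)$. For $0\le j<S$, *shell* $j$ is the interval $(2^{-j-1},2^{-j}]$. Its *level-$\ell$ cells* are its $2^\ell$ equal half-open subintervals.

Divide the shells into $G=\lceil S/p\rceil$ groups of at most $p$ consecutive shells, and let $B=2^b$ with $1\le b\le L$. Each channel examines one group. If $\xi$ lies below or above that group, the channel reports which. Otherwise it reports the shell and one of $B$ symbols:

- The *coarse channel* reports the level-$b$ cell.
- A *level-$\ell$ hashed channel* reports a $b$-bit hash of the level-$\ell$ cell.

Each channel has at most $2+pB$ outputs. We also include the channels obtained by exchanging $P$ and $Q$. The schedule cycles through this library, then doubles $N$ and repeats. Appendix C specifies $p$, $B$ and the hashes.

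**Lemma 2 (Thresholds carry the robust information).** *Let $\mathcal M$ be tame with $n(\mathcal M)\le N$, and let $U\in\mathcal U$, $W\in\mathcal W$. After possibly exchanging the hypotheses, there are distortions $g,\tilde g$ with $U\in\mathcal C_g(P)$ and $W\in\mathcal C_{\tilde g}(Q)$ such that the functions*

$$w(a)=1-\tilde g(1-R(a)),\qquad e(t)=\max_{a_*\le a\le1}\big[(1-t)w(a)-(1+t)g(a)\big]_+$$

*satisfy*

$$\int_{t_0}^1e(t)\,dt\ge\mathcal I/8.\tag{4}$$

Why does one library suffice? The event $\{\xi\le a\}$ has probability at most $g(a)$ under $U$ and at least $w(a)$ under $W$. If it attains $e(t)>0$, these probabilities have a relative gap of at least $t$. By (2), the threshold then needs only relative precision of order $t$, which floating point provides. The rounded event differs from a coarse event by at most one cell per level, and hashing isolates each cell. A law in $\mathcal U$ can make these cells noisy by concentrating on them. However, we use only cells outside the event, so any excess mass there widens the gap enough to pay for the noise.

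## 4 The cost of choosing the model later

A *two-bound Huber model* has $\mathcal U=\{U\ge(1-\varepsilon_P)P\}$ and $\mathcal W=\{W\ge(1-\varepsilon_Q)Q\}$.

**Theorem 3 (Three logarithms are necessary).** *For every smooth pair there are $c>0$ and $N_0$ such that, for $N\ge N_0$ and $K\ge2$,*

$$\nu\ge cN\left(1+\frac{\log^3N}{K}\right)\tag{5}$$

*in each of the following cases.*

*(a) A noninteractive $K$-output protocol solves, with $\nu$ observations, every two-bound Huber model with $n(\mathcal M)\le N$.*

*(b) An interactive $K$-output protocol solves, with $\nu$ observations, every model with $n(\mathcal M)\le N$.*

This matches Theorem 1 for each smooth pair and every $K$. Each hard model can be solved with $N$ observations by one threshold bit chosen for it. The factor in (5) therefore comes entirely from not knowing the model.

The hard models place the threshold at a p-value $\tau$. They contain two laws whose densities differ by a truncated multiple of $1/(\tau-x)$. This difference spreads the required gap over $\log N$ distance scales, which divides its amplitude by $\log N$ and its visible information by $\log^2N$. There are also order $\log N$ shells in which to place $\tau$, and they must share the $K$ outputs (Appendix D).

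The tail condition in Theorem 1 cannot simply be removed.

**Proposition 4 (Dependence on the tail range).** *For every $d\ge1$ there are a pair on $2d$ symbols and $d$ models around it, each with $n(\mathcal M)=O(d)$, such that any noninteractive $K$-output protocol solving all of them needs $\Omega(d^2/(K\log 2d))$ observations.*

This pair is regular with $\theta=1$ and $\log\Gamma=O(d)$. Hence the linear dependence on $\log\Gamma$ in (3) is necessary up to logarithmic factors (Appendix F).

## 5 Identical channels and the asymmetric margin

**Theorem 5 (Fourth-root law).**

*(a) For every regular pair and every $N$, one channel with $O_{\Gamma,\theta}(N^{1/4})$ outputs solves every model with $n(\mathcal M)\le N$ using at most $Cn(\mathcal M)$ observations. Here $C$ is universal.*

*(b) For every smooth pair and every $K$-output channel $T$, some two-bound Huber model with $n(\mathcal M)=O_{P,Q}(K^4)$ contains laws $U\in\mathcal U$ and $W\in\mathcal W$ with $TU=TW$.*

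An identical channel thus needs $\frac14\log_2N+O(1)$ bits, exponentially more than a schedule. Below this budget, some model with $n(\mathcal M)\le N$ cannot be solved at any sample size.

The *margin* of a two-bound Huber model is

$$\int\max\{(1-\varepsilon_P)\,dP,\ (1-\varepsilon_Q)\,dQ\}-1.$$

It is positive exactly when the classes are disjoint. Anonymous (2027, Section 7) asks whether requiring a margin lowers the alphabet cost of preserving feasibility. It does, and the cost no longer depends on the input alphabet.

**Corollary 6 (Asymmetric margin).** *For every pair and $0<\gamma\le1$, a deterministic quantizer with $O(\gamma^{-1/2})$ outputs keeps every two-bound Huber model of margin at least $\gamma$ feasible. Conversely, any channel with this property needs $\Omega_{P,Q}(\gamma^{-1/2})$ outputs on every smooth pair, and $\Omega(\gamma^{-1/2})$ outputs on suitable finite pairs.*

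Appendix E proves both results.

## 6 Scope and limitations

The guarantees concern iid observations. They do not cover an adversary who reads the schedule and chooses which indices to corrupt. Neighborhoods that use the geometry of the sample space, such as Wasserstein balls, are generally not stable. The encoder needs the nominal p-values, and we make no claim about the cost of computing the decoder for an arbitrary class.

For a common Huber bound alone, the construction of Anonymous (2027) uses fewer outputs than ours. Theorem 3(b) uses classes beyond pure Huber contamination, so the cost of two Huber bounds under interaction remains open. All results are theoretical, and we have not optimized constants.

## REFERENCES

J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 66, 2020.

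Anonymous. Compress now, contaminate later: One quantizer for every Huber level. Under review for ICLR, 2027.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890, 2019.

T. Bednarski. On solutions of minimax test problems for special capacities. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 58, 1981.

A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. arXiv:1812.03031, 2019.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 12, 2019. arXiv:1812.10942.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

G. Gül. Minimax robust decentralized detection in parallel sensor networks. arXiv:1703.07670, 2017.

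P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36, 1965.

P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1, 1973.

H. Kazemi, A. Pensia, and V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686, 2025.

S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3, 2001.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

I. Lau and J. Scarlett. Non-adaptive 1-bit mean estimation: Minimax rates and the sample–interval tradeoff. arXiv:2609.08564, 2026.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2023.

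H. Rieder. Least favorable pairs for special capacities. *Annals of Statistics*, 5, 1977.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

A. Saha and A. Ramdas. Optimal e-variables under constraints. arXiv:2604.21680, 2026.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

S. Vallinayagam, A. Pensia, and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.

## A Information and testing

**Raw bounds.** Let $h^2(U,W)=\int(\sqrt{dU}-\sqrt{dW})^2\le\mathsf D(U,W)$. Errors of at most $1/4$ require

$$\tfrac12\le\mathrm{TV}(U^{\otimes n},W^{\otimes n})\le\sqrt{n\,h^2(U,W)}$$

for all $U\in\mathcal U$ and $W\in\mathcal W$. This proves (1).

Suppose next that an event has probability at most $u_0$ throughout $\mathcal U$ and at least $w_0>u_0$ throughout $\mathcal W$. Compare its empirical frequency with $(u_0+w_0)/2$. Binomial monotonicity and Chebyshev's inequality bound both errors by $4w_0/(n(w_0-u_0)^2)$. Hence

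$$n(\mathcal M)\le\frac{17w_0}{(w_0-u_0)^2},\tag{6}$$

and the indicator of the event is enough to achieve this bound.

**Duality.** Pointwise maximization gives

$$\mathsf D(U,W)=\max_{|\phi|\le1}\Xi(\phi;U,W),\qquad \Xi(\phi;U,W)=W(2\phi-\phi^2)-U(2\phi+\phi^2).\tag{7}$$

We use the following case of Sion's theorem (1958). Let $A$ and $A'$ be convex subsets of topological vector spaces, with $A$ compact. If $F$ is concave and upper semicontinuous in its first argument, and affine and continuous in its second, then $\max_A\inf_{A'}F=\inf_{A'}\max_AF$.

The next lemma is a version of the classical test between convex classes (Le Cam, 1986).

**Lemma 7 (Decoder).** *Suppose finite-output channels $T_1,\dots,T_k$ satisfy $k^{-1}\sum_i\mathsf D(T_iU,T_iW)\ge H$ for all $U\in\mathcal U$ and $W\in\mathcal W$. Cycle through them for $\nu$ observations, where $k$ divides $\nu$. Then some decoder has both worst-case errors at most $e^{-\nu H/8}$.*

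*Proof.* Let $T$ report a uniform index $i$ and the output of $T_i$. By (7) and Sion's theorem, one function $\phi$ with $|\phi|\le1$ has $\Xi(\phi;TU,TW)\ge H$ for all $U,W$. So there is a number $c$ with

$$TU(2\phi+\phi^2)\le c-H/2,\qquad TW(2\phi-\phi^2)\ge c+H/2$$

throughout the classes. Let $Z$ be the sum of $\phi$ over the $\nu$ indexed outputs. Since $e^x\le1+x+x^2$ for $|x|\le1$, independence gives

$$\mathbb E_Ue^{Z/2}\le e^{\nu(c-H/2)/4},\qquad\mathbb E_We^{-Z/2}\le e^{-\nu(c+H/2)/4}.$$

Decide $\mathcal W$ when $Z\ge\nu c/2$ and apply Markov's inequality. ∎

**Excess mass.** Fix $U,W$, put $\Delta=W-U$, and define

$$\Phi_T(s)=\sum_y\big(|T\Delta(y)|-s\,TU(y)\big)_+ .$$

Every output function with $|f|\le1$ satisfies

$$|T\Delta(f)|\le\Phi_T(s)+s\,TU(|f|).\tag{8}$$

Moreover,

$$\int_0^1\Phi_T(s)\,ds\le3\,\mathsf D(TU,TW).\tag{9}$$

To check (9), write $u=TU(y)$ and $x=|T\Delta(y)|$. Output $y$ contributes at most $\min\{x,x^2/(2u)\}$ to the integral, while $TU(y)+TW(y)\le3\max\{u,x\}$.

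## B Proof of the threshold lemma

If (T2) holds on the $P$ side, let $g$ be the distortion defining $\mathcal U$. Otherwise let $g(a)=\max\{Uf:Pf\le a\}$ be the power curve of $P$ against $U$. In both cases $U\in\mathcal C_g(P)$. Choose $\tilde g$ in the same way for $Q$ and $W$.

**Rearranged laws.** Let $C_1,\dots,C_d$ be an ordered measurable partition into sets of positive $m$-mass. Put $a_0=0$ and $a_i=P(C_1\cup\dots\cup C_i)$. Define

$$U'=g(0)\,m(\cdot\mid C_1)+\sum_{i:\,a_i>a_{i-1}}\big(g(a_i)-g(a_{i-1})\big)P(\cdot\mid C_i).$$

Then $U'\ll m$ and

$$U'(C_1\cup\dots\cup C_i)=g(a_i)\qquad(1\le i\le d).\tag{10}$$

We claim that $U'\in\mathcal U$.

When $g$ is the power curve, let $\zeta$ be the randomized p-value of $P$ against $U$. It is uniform under $P$ and has distribution function $g$ under $U$. Consider the kernel that draws from $P(\cdot\mid C_i)$ when $\zeta\in(a_{i-1},a_i]$ and from $m(\cdot\mid C_1)$ when $\zeta=0$. It fixes $P$ and sends $U$ to $U'$, so stability gives the claim.

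Under (T2), we have $U'f\le g(0)+\sum_i s_iP(f\mathbf 1_{C_i})$, where the $s_i$ are the successive chord slopes of $g$. These slopes are nonincreasing. For fixed $Pf$, the sum is therefore largest when the cells are filled in order. The resulting bound is the piecewise-linear interpolant of $g$ at $Pf$, which is at most $g(Pf)$. This proves the claim.

**From a score to thresholds.** Restrict both classes to laws dominated by $m$. The restricted classes are convex, and they are nonempty by the construction above. The set $\{|\phi|\le1\}$ is weakly compact in $L^2(m)$. On this set $\Xi$ is concave and norm-continuous, hence weakly upper semicontinuous. Sion's theorem gives one $\phi$ with $\Xi(\phi;U',W')\ge\mathcal I$ throughout the restricted classes.

Approximate $\phi$ within $\eta$ by a simple function with values in $[-1,1]$, each taken on a set of positive $m$-mass. This changes $\Xi$ by at most $8\eta$. Call the new function $\phi$ and order its level sets by decreasing value. Take $U'$ as in (10). Construct $W'\in\mathcal W$ from $Q$ and $\tilde g$ using the reverse order.

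With $A_t=\{\phi>t\}$, the contribution of $\{\phi>0\}$ to $\Xi(\phi;U',W')$ equals

$$2\int_0^1\big[(1-t)W'(A_t)-(1+t)U'(A_t)\big]dt.$$

The integrand is nonpositive if $A_t$ is empty or the whole space. Otherwise put $a=P(A_t)$. Then $U'(A_t)=g(a)$ and

$$W'(A_t)=1-\tilde g(1-Q(A_t))\le w(a),$$

because $Q(A_t)\le R(a)$. The integrand is thus at most

$$e_0(t)=\max_{0\le a\le1}\big[(1-t)w(a)-(1+t)g(a)\big]_+ .$$

The contribution of $\{\phi<0\}$ obeys the same bound with the hypotheses exchanged. Letting $\eta\to0$, and exchanging the hypotheses if necessary, we obtain

$$E:=\int_0^1e_0(t)\,dt\ge\frac{\mathcal I}4\ge\frac1{16N}.$$

**Truncation.** The function $e_0$ is nonincreasing and satisfies $e_0(t)\ge e_0(0)-2t$. Hence $E\ge e_0(0)^2/4$. Since $t_0\le\sqrt E/8$,

$$\int_0^{t_0}e_0\le2t_0\sqrt E\le E/4.$$

Now suppose that a maximizer in $e_0(t)$ has $a<a_*$. Under (T1), $e_0(t)\le w(a)\le R(a)\le\Gamma a_*^\theta$. Under (T2), replacing $a$ by $a_*$ does not decrease $w$ and increases $g$ by at most $\Gamma a_*^\theta$. In either case,

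$$e(t)\ge e_0(t)-2\Gamma a_*^\theta\ge e_0(t)-E/4.$$

It follows that $\int_{t_0}^1e\ge E/2\ge\mathcal I/8$. ∎

## C Proof of the universal schedule theorem

### C.1 The library

Identify the cell indices within a shell, at any level $\ell\le L$, with distinct elements of the field $\mathbb F_{2^L}$. Fix a linear surjection $\pi:\mathbb F_{2^L}\to\mathbb F_2^b$ and put $\pi_c(x)=\pi(cx)$. For uniform $c$, two distinct indices collide with probability exactly $1/B$.

For each ordering of the hypotheses, each group, each $1\le\ell\le L$ and each $c$, include the corresponding hashed channel and one copy of the coarse channel. The library has $4GL2^L=O(GN)$ members. We will show that, for every tame model with $n(\mathcal M)\le N$ and all $U\in\mathcal U$, $W\in\mathcal W$,

$$\operatorname*{avg}_{T}\ \mathsf D(TU,TW)\ge\frac{\mathcal I}{11520\,G(1+L^2/B)}.\tag{11}$$

### C.2 Recovering one threshold

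Apply Lemma 2. In this subsection, the mass of an interval means the mass of the event that $\xi$ lies in it.

**Rounding.** Fix $t\in[t_0,1]$ with $e(t)>0$, and let the maximizer lie in shell $j$. Put $k=\lceil\log_2(2/t)\rceil\le L$. Round the maximizer up to a level-$k$ endpoint $a$. By (2), this multiplies $g$ by at most $1+t/2$. It does not decrease $w$. Write

$$\mu=g(a),\qquad\sigma=\mu-U[0,a]\ge0.$$

Since $(1+t/2)(1+t/3)\le1+t$, we have $w(a)\ge e(t)+(1+t/3)\mu$. Also $W[0,a]\ge w(a)$. Therefore

$$\Delta[0,a]\ge e(t)+t\mu/3+\sigma.\tag{12}$$

For an interval $I\subset(a,1]$, membership in $\mathcal C_g(P)$ gives $U[0,a]+U(I)\le g(a+|I|)$. Using (2), we obtain

$$U(I)\le\sigma+\mu|I|/a,\qquad U[0,2^{-j}]\le2\mu.\tag{13}$$

Round $a$ up through levels $k-1,\dots,b$ to a level-$b$ endpoint $\bar a$. If $k\le b$, take $\bar a=a$. Then $(a,\bar a]$ is a disjoint union of cells $I_\ell$, with at most one for each level $b<\ell\le k$. Thus

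$$\Delta[0,a]\le|\Delta[0,\bar a]|+\sum_\ell|\Delta(I_\ell)|.\tag{14}$$

Consider the group containing shell $j$. Let $\Phi_0$ be the excess mass of its coarse channel. Let $\Phi_\ell$ be that of its level-$\ell$ hashed channels, averaged over $c$.

**The coarse part.** The event $\{\xi\le\bar a\}$ is a union of coarse outputs. By (8) and (13),

$$|\Delta[0,\bar a]|\le\Phi_0(t/12)+t\mu/6.\tag{15}$$

**The fine cells.** For a cell $I=I_\ell$, use the output function

$$f_c=\mathbf 1\{\text{shell }j\}\big(\mathbf 1\{\text{reported hash}=\pi_c(I)\}-1/B\big).$$

As functions of $\xi$,

$$\mathbb E_cf_c=(1-1/B)\mathbf 1_I,\qquad\mathbb E_c|f_c|\le\mathbf 1_I+(2/B)\mathbf 1\{\text{shell }j\}.$$

We have $|I|/a\le2^{-\ell}\le1/B$. Averaging (8) over $c$ and using (13) gives

$$|\Delta(I)|\le2\Phi_\ell(s)+2s(\sigma+5\mu/B).$$

Choose $s=tB/(60L)$. Fine cells occur only if $k>b$, in which case $tB\le t2^{k-1}<2$. There are at most $L$ of them, and

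$$2sL(\sigma+5\mu/B)=tB\sigma/30+t\mu/6\le\sigma+t\mu/6.$$

Insert these bounds and (15) into (14), and compare with (12). The terms in $\mu$ and $\sigma$ cancel, leaving

$$e(t)\le\Phi_0(t/12)+2\cdot\mathbf 1\{tB<2\}\sum_{\ell=1}^L\Phi_\ell\!\left(\frac{tB}{60L}\right).\tag{16}$$

### C.3 Summing over thresholds

The group in (16) depends on $t$, so we bound the right side by its sum over all groups. Integrate, and use (4) and (9):

$$\frac{\mathcal I}8\le\sum_{\text{groups}}\left(36\,\mathsf D_{\rm coarse}+\frac{360L^2}{B}\,\mathsf D_{\rm hash}\right).$$

Here $\mathsf D_{\rm coarse}$ is the discrimination retained by the group's coarse channel, and $\mathsf D_{\rm hash}$ is the average over its hashed channels. Each has weight $1/(4G)$ in the library average. This proves (11).

### C.4 The output budget and the schedule

For $K\ge4$, take $p=\min\{S,\lfloor(K-2)/2\rfloor\}$. Let $B$ be the largest power of two not exceeding $\min\{(K-2)/p,\,2^L\}$. Then $B\ge2$ and $2+pB\le K$. If $p<S$, then $G\le10S/K$. If $p=S$, then $G=1$ and $B\ge\min\{K/(4S),2^L\}$. In both cases,

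$$G(1+L^2/B)\le10\rho_N,\qquad\rho_N:=1+SL^2/K.$$

For $K=2,3$, build the four-output library and replace each channel by the four indicator bits of its outputs. Their discriminations sum to at least that of the original channel. This costs a factor of four in information and in library size.

The library has $O(N\rho_N)$ members. By (1), (11) and Lemma 7, a block of $O(N\rho_N)$ observations, consisting of whole cycles, solves every tame model with $n(\mathcal M)\le N$.

Concatenate the blocks for $N=1,2,4,\dots$. Given a model, the decoder uses the block with $n\le N<2n$. Since $\rho_N$ is nondecreasing, that block ends after $O(N\rho_N)$ observations. Finally, $S=O(\theta^{-1}\log(2\Gamma N))$ and $L=O(\log2N)$, which gives (3). ∎

## D Proof of the sample lower bound

Constants in this appendix may depend on the smooth pair, but not on $N$ or $K$.

### D.1 Hard models

Let $\Lambda\ge1$ bound the density of $\log r$ under $P$. We have $r=q(\xi)$ almost surely, where $q$ is the positive, nonincreasing upper quantile function of $r$. Thus $R(a)=\int_0^aq$. The density bound gives

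$$\log q(x)-\log q(x')\ge(x'-x)/\Lambda\qquad(x<x').$$

We describe laws by their $P$-densities as functions of $\xi$. Unmarked integrals are Lebesgue integrals over $(0,1)$.

Fix $0<\tau\le1/2$ and $\delta>0$. Put

$$\psi=\frac q{q(\tau)}-1,\qquad\Psi=\int\psi_+=\frac{R(\tau)}{q(\tau)}-\tau.$$

Then $\psi(x)$ has the sign of $\tau-x$, and $|\psi(x)|\ge|x-\tau|/(2\Lambda)$. Call a function $v$ *admissible* if

$$\int v=0,\qquad\int_0^\tau v\ge2\delta,\qquad2\Lambda\|v\|_\infty^2\le\delta,\qquad\|v\|_\infty\le\tfrac12.$$

For a channel $T$, write $t_y(x)=\mathbb E_P[T(y\mid X)\mid\xi=x]$ and define

$$\|v\|_T^2=\sum_y\frac{(\int t_yv)^2}{\int t_y},$$

omitting outputs of zero mass. Put $\alpha_0=1/(1+1/q(1/2))$.

**Lemma 8 (Hard models).** *Suppose an admissible function exists for $(\tau,\delta)$. Then there are a two-bound Huber model $\mathcal M_1$, with margin at least $\alpha_0\delta$, and a model $\mathcal M_2$, with $\mathcal U=\{P\}$. Both depend only on $(\tau,\delta)$, and each has the following properties.*

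*(i) The bit $\mathbf 1\{\xi\le\tau\}$ solves it with at most $17R(\tau)/(\alpha_0q(\tau)\delta^2)$ observations.*

*(ii) For every admissible $v$, it contains $U\in\mathcal U$ and $W\in\mathcal W$ with $\mathrm{KL}(TU\|TW)\le2\|v\|_T^2$ for all $T$.*

*Proof.* Considering $x<\tau$ and $x>\tau$ separately shows that

$$(\psi-v)_+\le\psi_+-v\mathbf 1\{x<\tau\}+(|v|-|\psi|)_+.$$

The last term integrates to at most $2\Lambda\|v\|_\infty^2$. Every admissible $v$ therefore satisfies

$$\int(\psi-v)_+\le\Psi-\delta.\tag{17}$$

In particular, $\delta\le\Psi\le1/q(1/2)$, so $\alpha:=1/(1+\Psi-\delta)$ lies in $[\alpha_0,1]$.

For $\mathcal M_1$, take $1-\varepsilon_P=\alpha$ and $1-\varepsilon_Q=\alpha/q(\tau)$. By (17), some constant $c_v\ge0$ makes

$$u=\alpha\big(1+(\psi-v)_+\big)+c_v$$

a probability density. Let $U$ and $W$ have densities $u$ and $u+\alpha v$. Then $u\ge\alpha$ and $u+\alpha v\ge\alpha q/q(\tau)$. Hence $\varepsilon_Q\ge0$, and both laws lie in their Huber classes. Also $u+\alpha v\ge\alpha/2$, so bounding KL by $\chi^2$ gives (ii).

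The event $\{\xi\le\tau\}$ has probability at most $1-\alpha(1-\tau)$ throughout the first class and at least $\alpha(\tau+\Psi)$ throughout the second. The difference is $\alpha(1+\Psi)-1=\alpha\delta$, which is also the margin. Now (6) gives (i).

For $\mathcal M_2$, take

$$\mathcal W=\{W:Wf\ge Qf/q(\tau)-(\Psi-\delta)\text{ for all test functions }f\}.$$

By (17), this class contains the law with density $1+v\ge1/2$. It is $Q$-stable, and (ii) follows as before. The event $\{\xi\le\tau\}$ has probability $\tau$ under $P$ and at least $\tau+\delta$ throughout $\mathcal W$. Since $\delta\le\Psi$, (6) gives (i). ∎

### D.2 Many usable shells

Let $J=\lfloor(\log_2N)/10\rfloor$ and $\mu_j=2^{-j}$. Call $j\in\{1,\dots,J\}$ *usable* if $R(2\mu_j)\ge2^{\theta/2}R(\mu_j)$. Each ratio $R(2\mu_j)/R(\mu_j)$ is at most two. Their product is $1/R(2^{-J})\ge2^{\theta J}/\Gamma$. Hence at least $\theta J/2-\log_2\Gamma$ indices are usable, which is $\Omega(\log N)$ for large $N$.

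For usable $j$ and $\tau\le\mu_j$, monotonicity gives $q(\tau)\ge(R(2\mu_j)-R(\mu_j))/\mu_j$. Thus

$$\frac{R(\tau)}{q(\tau)}\le\frac{\mu_j}{2^{\theta/2}-1}.$$

Set $\delta_j^2=C_0\mu_j/N$, where $C_0=17/(\alpha_0(2^{\theta/2}-1))$. The sample bound in Lemma 8(i) is then at most $N$.

### D.3 The trace bound

Put $\omega=N^{-1/5}$ and $H_j=\log(\mu_j/(8\omega))\ge(\log N)/10-\log8$. For $\tau\in[5\mu_j/8,\,7\mu_j/8]$, define

$$k_j(x)=\frac{\mathbf 1\{\omega\le|x|\le\mu_j/8\}}x,\qquad v_{j,\tau}(x)=\frac{2\delta_j}{H_j}\,k_j(\tau-x).$$

Up to endpoints, $v_{j,\tau}$ is supported in shell $j$. It has total integral zero and integral $2\delta_j$ over $(0,\tau)$. Also

$$\frac{\|v_{j,\tau}\|_\infty^2}{\delta_j}=\frac{4\delta_j}{H_j^2\omega^2}=O(N^{-1/10}).$$

So it is admissible for large $N$.

The sine integral $\int_0^x(\sin s)/s\,ds$ lies in $[0,2]$ for $x\ge0$. The Fourier transform of $k_j$ is therefore bounded in absolute value by four. By Plancherel's theorem, $\|k_j*f\|_2^2\le16\|f\|_2^2$. Apply this to the restriction of $t_y$ to shell $j$, and use $t_y^2\le t_y$. For uniform $\tau$ in its interval,

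$$\mathbb E_\tau\|v_{j,\tau}\|_T^2\le\frac{256\,\delta_j^2}{\mu_jH_j^2}\,\kappa_j(T),\qquad\kappa_j(T)=\sum_y\frac{\int_{\text{shell }j}t_y}{\int t_y}.$$

The shells are disjoint, so $\sum_j\kappa_j(T)\le K$. Averaging over usable $j$ shows that every $K$-output channel satisfies

$$\mathbb E_{j,\tau}\|v_{j,\tau}\|_T^2\le\frac{CK}{N\log^3N}.\tag{18}$$

### D.4 From channels to protocols

Use the models $\mathcal M_1$ for part (a) and $\mathcal M_2$ for part (b). Include the shared randomness in the transcript. If the protocol solves the model, Pinsker's inequality forces a KL divergence of at least $1/2$ between the transcripts under $U$ and $W$. By the chain rule and Lemma 8(ii), every admissible $v$ satisfies

$$\frac12\le2\sum_{i=1}^\nu\mathbb E_U\|v\|_{T_i}^2.\tag{19}$$

The law of $T_i$ in this expectation does not depend on $(j,\tau)$. In (a), this is because the channels ignore the data. In (b), it is because $U=P$ in every model. We may therefore average (19) over $(j,\tau)$ and apply (18). This yields $\nu\ge cN\log^3N/K$.

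For the remaining term, fix one pair $(j,\tau)$ and take

$$v=\frac{2\delta_j}\tau\big(\mathbf 1_{(0,\tau)}-\mathbf 1_{(\tau,2\tau)}\big).$$

It is admissible for large $N$, because $\tau\ge N^{-1/10}/2$. Cauchy–Schwarz gives $\|v\|_T^2\le\int v^2=8\delta_j^2/\tau\le16C_0/N$. Thus (19) also gives $\nu\ge cN$. Together the two bounds prove Theorem 3. ∎

## E Proofs for identical channels

### E.1 The upper bound

We approximate the power curve by an inscribed polygon. The quadratic accuracy of such approximations is classical (Rote, 1992). Here the accuracy must vary across the tails.

**The knots.** Let $q$ be the right derivative of $R$. Concavity and regularity give

$$\frac{((1-a)/\Gamma)^{1/\theta}}{1-a}\le\frac{1-R(a)}{1-a}\le q(a)\le\frac1a.$$

For $1\le j\le S$, consider the left interval $[2^{-j-1},2^{-j}]$ and the right interval $[1-2^{-j},1-2^{-j-1}]$. On both, $|\log q|=O_{\Gamma,\theta}(j)$. Put

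$$\lambda_j=\min\{1,\ cN^{-1/4}2^{\theta j/8}\},$$

where $c=c(\Gamma,\theta)$ is small. Cut each interval into $O_{\Gamma,\theta}(j/\lambda_j)$ pieces of length at most $\lambda_j2^{-j-1}$, so that $q$ varies by a factor of at most $1+\lambda_j$ on the interior of each piece. Add the knots $0$ and $1$. The number of pieces is $O_{\Gamma,\theta}(S^2+N^{1/4})=O_{\Gamma,\theta}(N^{1/4})$.

Let $T_P$ report the piece containing $\xi$, with pieces closed on the right and a separate output for $\xi=0$. Define $T_Q$ symmetrically. The channel $T$ chooses one of them with a fair private coin and reports the choice and its output.

**Comparing the curve with its chords.** Fix $U,W$ and apply Lemma 2. By symmetry, assume the hypotheses were not exchanged. The function

$$F_s(x,y)=1-\tilde g(1-y)-(1+s)g(x)$$

is convex on $[0,1]^2$. At each knot $a$, (8) gives $F_s(a,R(a))\le\Phi_{T_P}(s)$. The same bound therefore holds along every chord between consecutive knots.

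Fix $t\in[t_0,1]$ with $e(t)>0$, and let $a$ attain $e(t)$. The chord over the piece containing $a$ passes through points $(a+d_h,R(a))$ and $(a,R(a)-d_v)$, with $d_h,d_v\ge0$. If $d_h/a\le t/2$, then (2) gives

$$\Phi_{T_P}(t/3)\ge F_{t/3}(a+d_h,R(a))\ge w(a)-(1+t)g(a)\ge e(t).\tag{20}$$

On the last piece, $d_h/a\le2^{-S}\le t_0/2$, so (20) holds. On a piece with index $j$ and chord slope $\bar q$, the slope of the curve is at most $(1+\lambda_j)\bar q$. Hence

$$d_v\le\lambda_j^22^{-j-1}\bar q,\qquad d_h=d_v/\bar q\le\lambda_j^22^{-j-1}.$$

There are three cases.

- On a right interval, $d_h/a\le\lambda_j^22^{-j}\le c^2N^{-1/2}$. For small $c$, this is at most $t_0/2$, so (20) holds.
- On a left interval with $\Gamma2^{-\theta j}>1/2$, we have $d_h/a\le\lambda_j^2\le c^2(2\Gamma)^{1/4}N^{-1/2}$. Again (20) holds for small $c$.
- On the other left intervals, (20) holds if $t\ge2\lambda_j^2$. Otherwise we use the second point of the chord. Concavity gives $\bar q\le2^{j+1}R(2^{-j})$, so $d_v\le\Gamma\lambda_j^22^{-\theta j}$. Since $1-R(a)\ge1/2$, (2) gives $F_{t/3}(a,R(a)-d_v)\ge e(t)-2d_v$.

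In every case,

$$\Phi_{T_P}(t/3)\ge e(t)-2\Gamma\sum_j\lambda_j^22^{-\theta j}\,\mathbf 1\{t<2\lambda_j^2\}.$$

The subtracted term integrates to at most $4\Gamma c^4N^{-1}\sum_j2^{-\theta j/2}$. Choose $c$ so that this is at most $1/(64N)\le\mathcal I/16$. Then (4) and (9) give $9\,\mathsf D(T_PU,T_PW)\ge\mathcal I/16$. Consequently $\mathsf D(TU,TW)\ge\mathcal I/288$ for all $U,W$. Lemma 7 and (1) prove Theorem 5(a). ∎

### E.2 The lower bound

We use the notation of Appendix D. Put $\omega=1/(4(K+1))$ and divide $(0,1/2]$ into $K+1$ intervals of length $2\omega$. For each interval, take the function equal to $1$ on its left half, $-1$ on its right half, and zero elsewhere.

The conditions $\int t_yv=0$ are at most $K$ linear equations. Some nonzero combination $v$ of these $K+1$ functions satisfies them all. Scale $v$ so that a coefficient of largest absolute value equals $+\omega/(4\Lambda)$. Let $\tau$ be the midpoint of the corresponding interval, and put $\delta=\omega^2/(8\Lambda)$. Then

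$$\int v=0,\qquad\int_0^\tau v=2\delta,\qquad2\Lambda\|v\|_\infty^2=\delta,$$

and $\|v\|_\infty\le1/2$. So $v$ is admissible, while $\|v\|_T=0$. Lemma 8 gives a two-bound Huber model with margin $\Omega(K^{-2})$ and $n(\mathcal M)=O(K^4)$ that contains laws with $TU=TW$. This proves Theorem 5(b). ∎

### E.3 The margin

Let $z=dP/d(P+Q)$ and $\lambda=\sqrt\gamma/2$. Cut $[0,1]$ at the multiples of $\lambda$ and at the quantiles of $z$ under $P+Q$ spaced by mass $\lambda$. Give each cut point its own cell. There are $O(1/\lambda)$ cells, and each one that is not a point has length and mass at most $\lambda$. Let $T_\gamma$ report the cell containing $z$.

With $\alpha=1-\varepsilon_P$ and $\beta=1-\varepsilon_Q$, the margin equals

$$\int\big(\alpha z-\beta(1-z)\big)_+\,d(P+Q)+\beta-1.$$

Merging a cell changes this expression only if the affine function changes sign inside it. That happens in at most one cell, where its absolute value is at most $2\lambda$. The margin therefore falls by at most $2\lambda^2=\gamma/2$. The output Huber classes contain the encoded classes and still have positive margin, so (6) gives a test. This proves the upper bound in Corollary 6.

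For a smooth pair, Appendix E.2 makes every $K$-output channel fail at a margin of at least $cK^{-2}$. This gives the lower bound for smooth pairs.

For a finite example, fix one smooth pair and use $(T_\gamma P,T_\gamma Q)$. Given a $K$-output channel $T$ for this pair, apply Appendix E.2 to $TT_\gamma$. If $cK^{-2}\ge2\gamma$, the finite pair has margin at least $\gamma$ at the resulting bounds. Its Huber classes contain $T_\gamma U$ and $T_\gamma W$, which $T$ cannot distinguish. Hence $K=\Omega(\gamma^{-1/2})$. ∎

## F Why the tail range matters

On $\{1,\dots,2d\}$, let $Q$ be uniform and $P_i\propto4^{-i}$. For $d\le k<2d$, take the stable classes

$$\mathcal U_k=\left\{U:U\le\frac P{kP_k}\right\},\qquad\mathcal W_k=\left\{W:W\le\frac{2d\,Q}{k+1}\right\}.$$

The event $\{i>k\}$ has probability at most $1/(3k)$ in the first class and at least $1/(k+1)\ge1/(2k)$ in the second. By (6), each model has $n(\mathcal M)=O(d)$.

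Let $U_k$ be uniform on $\{1,\dots,k\}$. Then $U_k\in\mathcal U_k$ and $U_{k+1}\in\mathcal W_k$. Fix a channel $T$ and an output $y$, and put $c_k=\sum_{i\le k}T(y\mid i)$. Since $c_k\le k$ and $0\le c_{k+1}-c_k\le1$,

$$\left(\sqrt{\frac{c_{k+1}}{k+1}}-\sqrt{\frac{c_k}k}\right)^2\le\frac2d\big(\sqrt{c_{k+1}}-\sqrt{c_k}\big)^2+\frac1{2k^2}\le\frac2d\int_{c_k}^{c_{k+1}}\frac{dx}{\max\{1,x\}}+\frac1{2k^2}.$$

Summing over $k$ and $y$ gives

$$\frac1d\sum_{k=d}^{2d-1}h^2(TU_k,TU_{k+1})\le\frac{CK\log2d}{d^2}.$$

Conditional on the shared randomness, a noninteractive transcript is a product, and squared Hellinger distance is subadditive over products. Solving model $k$ requires squared Hellinger distance at least $1/4$ between its two transcripts. Averaging over $k$ gives $\nu\ge d^2/(4CK\log2d)$, which proves Proposition 4. ∎
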